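\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,amsfonts,times,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{myremark}[theorem]{Remark}
\newenvironment{pf}[1][Proof]{\par\noindent{\it #1: }}{\hspace*{\fill}$\blacksquare$\par\smallskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\wb}{\bar{\omega}}
\newcommand{\tin}{\tau_{\mathrm{in}}}
\newcommand{\tlap}{\tau_{\mathrm{lap}}}

\begin{document}
\title{Noise Thresholds for UAV Circumnavigation with Heading Drift\\ and Range-Dependent Measurement Noise}
\author{Claude}
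\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much noise a UAV can tolerate when it must reach and circle a static unknown target, from every initial state, using range and range rate. The UAV flies in a plane, in still air, at constant speed and with a bounded turn rate. It has no compass, and its heading drifts as a Brownian motion. Both measurements carry white noise whose amplitude grows as $r^\alpha$ with the range $r$. All causal controllers are admitted. If $0<\alpha<1$, one controller makes every moment of the time to complete a lap finite. If $\alpha>1$, no controller makes any moment finite. If $\alpha=1$, as in signal-strength ranging, there is a critical moment order. It is characterized for all parameter values and is bounded by a closed formula that becomes exact in the limit of fast turning. In particular, with range alone and $\alpha=1$, a finite mean time can be achieved with some finite turn rate if and only if the product of the heading noise and relative range noise amplitudes is less than one. For a general noise profile, the same critical constant gives the optimal probability of reaching the orbit before a given outer range, in the limit of a short persistence length.
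\end{abstract}

\begin{keywords}
Circumnavigation, UAV, measurement noise, fundamental limits
\end{keywords}

\section{Introduction}

An Unmanned Aerial Vehicle (UAV) that has lost GPS can often still measure its distance to a target and the rate of change of that distance. Flying around the target at a prescribed distance is known as \emph{circumnavigation}~\cite{Shames12}. Cao, Muse, Casbeer, and Kingston~\cite{Cao13} showed that exact range and range rate suffice for this task, from every initial state, for a constant-speed unicycle. The first problem they left open is the effect of measurement noise.

Noise matters most for the global part of their claim, because range sensors deteriorate with distance. For example, the error of a range inferred from signal strength is proportional to the range~\cite{Patwari05}. A distant UAV must therefore average for a long time to learn the direction of the target. Without a compass, it loses track of its own heading while it averages. Whether any control algorithm can win this race is the subject of this paper.

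Range-based circumnavigation has been studied without a range rate sensor~\cite{Cao15,Milutinovic17} and for moving targets~\cite{Matveev11,Dong20}. The closest work on noise is that of Hashemi, Cao, Casbeer, and Yin~\cite{Hashemi13}. They bound the mean time to reach a recurrent set under one feedback law, when the range is exact and the range rate has noise of constant intensity. A related literature concerns chemotaxis, where a swimmer subject to rotational diffusion climbs a noisy gradient. It includes optimized tumbling strategies~\cite{Strong98}, limits on gradient estimation~\cite{Novak20}, and bounds on the climbing speed in terms of an information rate~\cite{Mattingly21,Betancourt26,Leighton26}. Climbing speed does not decide the present problem, because steering on noisy data also disperses the vehicle, as observed in~\cite{Kromer17} for one steering mechanism. The deciding quantity is the largest ratio of drift to dispersion that any controller can produce.

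This paper identifies that ratio, denoted by $\gamma_c$. The setting is a static target, still air, Brownian heading drift of amplitude $\sigma_0$, and a turn rate limit $\wb$. The range and the range rate have white noise of amplitudes $\sigma_1\rho(r)$ and $\sigma_2\rho(r)$. Put
\begin{equation}\label{eq:ab}
a=\frac{1}{\sigma_0\sigma_1},\qquad b=\frac{\wb}{\sigma_0\sigma_2},
\end{equation}
\begin{equation}\label{eq:gstar}
\gamma^\star=\begin{cases}2a,& b\le a,\\ b+a^2/b,& b\ge a.\end{cases}
\end{equation}
There are three contributions.
\begin{itemize}
\item[1.] Let $\rho(r)=r^\alpha$ for large $r$. The supremum of the moment orders of the lap time that a controller can make finite from every initial state is $\infty$ for $0<\alpha<1$, $\gamma_c/2$ for $\alpha=1$, and $0$ for $\alpha>1$. If it is less than one, every controller almost surely spends a vanishing fraction of the time near the target.
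\item[2.] The bounds $0<\gamma_c<\gamma^\star$ always hold, and an explicit algorithm shows that $\gamma_c\to\gamma^\star$ as $\wb/\sigma_0^2\to\infty$ with $a$ and $b$ fixed. Hence, for $\alpha=1$ and range alone, a finite mean lap time can be achieved with some finite turn rate exactly when
\[\sigma_0\sigma_1<1,\]
whatever the speed and the orbit radius. In the same limit, range rate improves $\gamma_c$ exactly when $\sigma_2<\wb\sigma_1$.
\item[3.] For every positive $C^1$ profile $\rho$, the optimal probability of reaching one range before another is computed in terms of $\gamma_c$, in the limit of a short persistence length.
\end{itemize}
The impossibility statements cover controllers with unlimited memory, randomization, and knowledge of the initial state. The works cited above give no threshold of this kind. Two of the tools are classical: the change of measure used in nonlinear filtering, and the use of powers of the range as test functions for a drift of order $1/r$~\cite{Lamperti63,AIM96}. The new steps are the reduction of the partially observed problem to a fully observed one with a five-dimensional state, and the asymptotic solution of the latter.

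Section~\ref{sec:problem} gives the model, and Section~\ref{sec:algorithm} introduces the reduced system and a family of algorithms. Section~\ref{sec:critical} defines and bounds $\gamma_c$. Section~\ref{sec:main} proves that $\gamma_c$ governs the UAV. Section~\ref{sec:explicit} gives the explicit algorithm, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

The target is the origin of the complex plane, the UAV is at $p$, and $r=|p|$. The inner product is $z\cdot w=\re(\bar z w)$. The dynamics are those of~\cite{Cao13} with a drifting heading:
\begin{equation}\label{eq:dyn}
\dot p=Ve^{i\psi},\qquad d\psi=\omega\,dt+\sigma_0\,dB,\qquad|\omega|\le\wb .
\end{equation}
The term $\sigma_0B$ is the part of the heading that the UAV cannot account for, such as the angle random walk of its gyroscope. The measurements $y=(y_1,y_2)$ are
\begin{equation}\label{eq:obs}
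\begin{aligned}
dy_1&=\kappa_1h(r)\,dt+dW_1,\\
dy_2&=\kappa_2h'(r)\dot r\,dt+dW_2,
\end{aligned}
\end{equation}
where $\kappa_j=1/\sigma_j$ and $h(r)=\int_0^r dz/\rho(z)$. Each channel is thus read on the scale on which its noise is constant. Converted to range and range rate, the local noise amplitudes are $\sigma_1\rho(r)$ and $\sigma_2\rho(r)$. Where $\rho(r)=r$, the first channel reports $\ln r$, up to a constant, in additive noise. The standing assumptions are:
\begin{itemize}
\item[1.] $B,W_1,W_2$ are independent standard Brownian motions;
\item[2.] $\rho$ is positive and $C^1$ on $[0,\infty)$; and
\item[3.] $V,\wb,\sigma_0,\sigma_1\in(0,\infty)$ and $\sigma_2\in(0,\infty]$, where $\sigma_2=\infty$ means that there is no range rate sensor.
\end{itemize}

A \emph{controller} is a measurable rule that chooses $\omega(t)\in[-\wb,\wb]$ from $t$, the path of $y$ on $[0,t]$, and an independent random seed. The closed loop is understood in the weak sense. One solves~\eqref{eq:dyn} with $(B,y)$ a standard Brownian motion and then obtains~\eqref{eq:obs} from Girsanov's theorem~\cite{KS91}. This is possible for every controller, since the drifts in~\eqref{eq:obs} are bounded on bounded time intervals. The filtration generated by the seed, $B$, and $y$ is denoted by $\Fc_t$.

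Persistent heading noise rules out convergence to an exact circle, so the objective is stated in terms of recurrence, as in~\cite{Hashemi13}. Fix a radius $r_d>0$ and a tolerance $\eta\in(0,1)$. Let $\theta_b$ be the counterclockwise angle from the direction of the target to the heading.

\begin{definition}
A \emph{lap} is a time interval on which $|r-r_d|<\eta r_d$ and $|\theta_b-\frac\pi2|<\eta$, and over which $\arg p$ decreases by $2\pi$. The time at which the first lap ends is $\tlap$. The largest number of nonoverlapping laps in $[0,t]$ is $N(t)$. The first time at which $r\le(1+\eta)r_d$ is $\tin$.
\end{definition}

Note that $\tin\le\tlap$. Upper bounds will be proved for $\tlap$ and lower bounds for $\tin$.

In all constructions and proofs, the unit of time is $2/\sigma_0^2$ and the unit of length is the \emph{persistence length} $2V/\sigma_0^2$. The signals $y_j$ are rescaled so that their noises remain standard. This only rescales the argument of $h$, and it leaves $a$, $b$, and $\wb/\sigma_0^2$ unchanged. In these units,
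\begin{equation}\label{eq:units}
V=1,\quad\sigma_0^2=2,\quad\kappa_1^2=2a^2,\quad\kappa_2^2=2b^2/\wb^2 .
\end{equation}
The letter $C$ denotes constants that may change from line to line.

\section{Algorithm}\label{sec:algorithm}

When the signal is weak, the measurements look like pure noise once the mean range reading has been subtracted. This suggests the following \emph{reduced system}, which is driven by a standard planar Brownian motion $\nu=(\nu_1,\nu_2)$ and contains no target:
\begin{equation}\label{eq:red}
\begin{aligned}
\dot u&=i\omega u,\qquad \dot c=u-c,\\
dn&=-n\,dt+\kappa_1c\,d\nu_1+\kappa_2u\,d\nu_2,
\end{aligned}
\end{equation}
with $u(0)=1$ and $c(0)=n(0)=0$. All three variables are complex. The unit vector $u$ is the dead-reckoned heading. The vector $c$ is the dead-reckoned displacement, discounted at the rate at which the heading is forgotten. The vector $n$ correlates the measurements with the motion. Lemma~\ref{lem:window} will show that $\frac12c\cdot u$ acts as the diffusivity of the UAV and that $\frac12h'(r)\,n\cdot u$ acts as its radial drift.

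\begin{definition}
A \emph{policy} is a Borel map $\omega(t)=\Pi(t,\nu)\in[-\wb,\wb]$ that depends on the path $\nu$ only through its restriction to $[0,t]$.
\end{definition}

A policy $\Pi$ and two durations $L,L'>0$ define a controller as follows. At each time $t_j=jL\ge L'$ the UAV computes a baseline. It then runs $\Pi$ afresh on the measurements, with the baseline removed:
\begin{equation}\label{eq:alg}
\begin{aligned}
\hat y_j&=\big(y_1(t_j)-y_1(t_j-L')\big)/L',\\
\tilde\nu(t)&=y(t_j+t)-y(t_j)-(\hat y_jt,\,0),\\
\omega(t_j+t)&=\Pi(t,\tilde\nu),\qquad 0\le t<L .
\end{aligned}
\end{equation}
Before the first such time, $\omega=0$. The algorithm uses neither $\rho$ nor $V$ nor the initial state. Its output does not change when a linear function of time is added to $y_1$.

\section{The Critical Ratio}\label{sec:critical}

This section concerns only the reduced system. For a horizon $L$, write $\av{X}=L^{-1}\E\int_0^LX\,dt$ and
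\[J_\gamma=\av{(\gamma c+n)\cdot u}.\]

\begin{definition}\label{de:gc}
The \emph{critical ratio} is
\[\gamma_c=\sup\Big\{\gamma>0:\ \liminf_{L\to\infty}\ \inf_\Pi J_\gamma<0\Big\}.\]
It depends only on $a$, $b$, and $\wb/\sigma_0^2$.
\end{definition}

For every policy, $|c|\le1$ and $\E|n|^2\le(\kappa_1^2+\kappa_2^2)/2$. By the Burkholder--Davis--Gundy inequality, $\E|n|^4$ is also bounded uniformly in time and in the policy. If an It\^o process has a bounded mean and its noise term is a martingale, then its drift has average $O(1/L)$. This will be called the \emph{balance} of the process, and $\doteq$ will denote equality up to $O(1/L)$. The balances of $|c|^2$, $n\cdot c$, and $|n|^2$ give, uniformly in the policy,
\begin{equation}\label{eq:bal}
\begin{gathered}
\av{c\cdot u}\doteq\av{|c|^2},\qquad\av{n\cdot u}\doteq2\av{n\cdot c},\\
\av{|n|^2}\doteq a^2\av{|c|^2}+b^2/\wb^2 .
\end{gathered}
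\end{equation}
The turn rate limit keeps $c$ from staying small. Indeed,
\[\tfrac{d}{dt}(c\cdot u)=1-c\cdot u+\omega\,c\cdot iu\ge\tfrac12-\tfrac12(1+\wb^2)|c|^2 .\]
Since also $\frac12\frac d{dt}|c|^2=c\cdot u-|c|^2$, every path satisfies, on every interval of length $L$,
\begin{equation}\label{eq:clow}
\frac12+\int c\cdot u\,dt\ \ge\ \int|c|^2dt\ \ge\ \frac{L-4}{1+\wb^2}.
\end{equation}

\begin{theorem}\label{th:bounds}
For all parameter values, $0<\gamma_c<\gamma^\star$, where $\gamma^\star$ is given by~\eqref{eq:gstar}.
\end{theorem}
\begin{pf}
\emph{Upper bound.} Let $\lambda=1/\max(a,b)$, so that $\gamma^\star=1/\lambda+\lambda a^2$ and $\lambda b\le1$. Put $\chi=c+\lambda n$. By~\eqref{eq:bal},
\begin{align*}
\av{|\chi|^2}&\doteq\lambda J_{\gamma^\star}+\lambda^2b^2/\wb^2,\\
\av{\chi\cdot u}&\doteq\lambda J_{\gamma^\star}-\lambda^2a^2\av{|c|^2}.
\end{align*}
The drift of $\chi\cdot u$ is $1-\chi\cdot u+\omega\,\chi\cdot iu$, and $2|\omega\,\chi\cdot iu|\le1+\wb^2|\chi|^2$. Its balance therefore gives
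\[2-2\av{\chi\cdot u}\le1+\wb^2\av{|\chi|^2}+O(1/L).\]
Substituting the two identities yields
\[\lambda(2+\wb^2)J_{\gamma^\star}\ge1-\lambda^2b^2+2\lambda^2a^2\av{|c|^2}-O(1/L).\]
Since $J_\gamma\doteq J_{\gamma^\star}-(\gamma^\star-\gamma)\av{|c|^2}$ and all errors are uniform in the policy,
\[\gamma_c\le\gamma^\star-\frac{2\lambda a^2}{2+\wb^2}<\gamma^\star .\]

\emph{Lower bound.} Let $\omega_0=2\wb/3$ and $X+iY=\bar un/(1+i\omega_0)$. Use the feedback $\omega=\omega_0-\frac{\wb}{3}\tanh Y$, which takes values in $[\wb/3,\wb]$. The closed loop has locally Lipschitz coefficients and does not explode, so its strong solution defines a policy. The drifts of $X$ and $Y$ are $-X+\omega Y$ and $-Y-\omega X$. Their covariation rates $\Sigma_{XX},\Sigma_{XY},\Sigma_{YY}$ are bounded. Because $n\cdot u=X-\omega_0Y$, the balance of $X$ gives
\[\av{n\cdot u}\doteq-\tfrac{\wb}{3}\av{Y\tanh Y}.\]
As $|c\cdot u|\le1$, it suffices to show that $\liminf_L\av{Y\tanh Y}>0$.

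Suppose that $\av{Y\tanh Y}\to0$ along a sequence $L\to\infty$. The fourth moment bound gives $\av{Y^2}\to0$. The balance of $Y^2$ gives $\av{\Sigma_{YY}}\to0$, and hence $\av{\Sigma_{XY}}\to0$. The balance of $XY$ then gives
\[\av{\omega X^2}\doteq\av{\omega Y^2-2XY+\Sigma_{XY}}\to0 .\]
Thus $\av{|n|^2}\to0$, which contradicts~\eqref{eq:bal} and~\eqref{eq:clow}.
\end{pf}

The next lemma turns Definition~\ref{de:gc} into a statement about a single block of time.

\begin{lemma}\label{lem:block}
Let $\gamma>0$ and $\gamma\ne\gamma_c$. There is $L>0$ such that $\int_T^{T+L}c\cdot u\,dt\ge1/\gamma$ on every path and for every $T\ge0$, and such that
\[\mathcal I=\E\int_T^{T+L}(\gamma c+n)\cdot u\,dt\]
has the following properties.
\begin{itemize}
\item[(i)] If $\gamma>\gamma_c$, then $\mathcal I\ge1$ for all policies and all $T\ge0$.
\item[(ii)] If $\gamma<\gamma_c$, there are $\Pi$ and $L'$ such that $\mathcal I\le-2$ for every $T\ge L'$ and every policy that on $[T,T+L)$ is given by~\eqref{eq:alg}, with $t_j=T$ and with $\nu$ in place of $y$.
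\end{itemize}
\end{lemma}
\begin{pf}
The first requirement holds for all large $L$ by~\eqref{eq:clow}. Let $(c^0,n^0)$ solve the equations for $(c,n)$ with the same $u$ and $\nu$, starting from zero at time $T$. Then
\begin{align*}
c-c^0&=e^{T-t}c(T),\\
n-n^0&=e^{T-t}\big[n(T)+\kappa_1c(T)(\nu_1(t)-\nu_1(T))\big].
\end{align*}
Let $\mathcal I^0$ be the conditional expectation of $\int_T^{T+L}(\gamma c^0+n^0)\cdot u\,dt$ given $\nu$ on $[0,T]$. With $K=\gamma+2\kappa_1+\kappa_2$, it follows that $|\mathcal I-\E\mathcal I^0|\le K$. Also, $|\mathcal I^0|\le KL$.

(i) Compare $\gamma$ with a number in $(\gamma_c,\gamma)$ and use~\eqref{eq:clow}. This gives $\liminf_L\inf_\Pi J_\gamma>0$, so $L\inf_\Pi J_\gamma\ge K+1$ for large $L$. Given the past up to $T$, the control after $T$ is a policy in the new increments of $\nu$. Multiplying $(u,c^0,n^0)$ by $\bar u(T)$ restores the initial condition of~\eqref{eq:red}. Hence $\mathcal I^0\ge K+1$.

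(ii) By Definition~\ref{de:gc} and~\eqref{eq:clow}, there are arbitrarily large $L$ for which some policy $\Pi$ has $LJ_\gamma\le-K-3$. Fix such a pair. The baseline $\zeta=\hat y_j$ is Gaussian with mean zero and variance $1/L'$, and $\mathcal I^0$ is a function of $\zeta$ alone. Driving $n^0$ by $\tilde\nu$ instead of $\nu$ changes it by at most $\kappa_1|\zeta|$. Given $\zeta$, the law of $\tilde\nu$ on $[0,L]$ has density $\exp(-\zeta\tilde\nu_1(L)-\zeta^2L/2)$ with respect to Wiener measure. This density tends to $1$ in mean square as $\zeta\to0$, and the cost of $\Pi$ is square integrable. Hence $\mathcal I^0\to LJ_\gamma$ as $\zeta\to0$. By bounded convergence, $\E\mathcal I^0\le-K-2$ for large $L'$.
\end{pf}

\section{Main Result}\label{sec:main}

The following two theorems show that $\gamma_c$ is the exact limit of performance for the UAV.

\begin{theorem}\label{th:main}
Consider~\eqref{eq:dyn} and~\eqref{eq:obs}, with $\rho(r)=r^\alpha$ for all large $r$, where $\alpha>0$. Let
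\[q_c=\begin{cases}\infty,&\alpha<1,\\ \gamma_c/2,&\alpha=1,\\ 0,&\alpha>1.\end{cases}\]
\begin{itemize}
\item[(a)] If $0<q<q_c$, an algorithm of the form~\eqref{eq:alg} satisfies
\[\E\,\tlap^{\,q}\le C(1+r(0))^{2q}\]
for all initial states. If also $q>1$, it satisfies $\liminf_{t\to\infty}N(t)/t>0$ almost surely. For $\alpha<1$, one algorithm serves for all $q$.
\item[(b)] If $q>q_c$ and $r(0)>(1+\eta)r_d$, there is $\delta>0$ such that every controller satisfies
\[\Pb(\tin>t)\ge\delta t^{-q},\qquad t\ge1 .\]
In particular, $\E\,\tin^{\,q}=\infty$.
\item[(c)] If $q_c<1$, then for every controller, every initial state, and every $\bar r>0$,
\[\lim_{t\to\infty}\frac1t\int_0^t\mathbf 1\{r(s)\le\bar r\}\,ds=0\quad\text{almost surely.}\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:profile}
Consider~\eqref{eq:dyn} and~\eqref{eq:obs} with any positive $C^1$ profile $\rho$. Fix $0<r_1<r_0<r_2$ and an initial state with $r(0)=r_0$. Let $P^\star$ be the supremum, over all controllers, of the probability that $r$ reaches $r_1$ before $r_2$. If $V\to0$ with all other data fixed, then
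\begin{equation}\label{eq:ruin}
P^\star\to\frac{\int_{r_0}^{r_2}e^{\gamma_ch(r)}r^{-1}dr}{\int_{r_1}^{r_2}e^{\gamma_ch(r)}r^{-1}dr}.
\end{equation}
Algorithms of the form~\eqref{eq:alg} come arbitrarily close to this limit.
\end{theorem}

The proofs need one definition and three lemmas. Fix $\gamma>0$ with $\gamma\ne\gamma_c$, and take $L$ from Lemma~\ref{lem:block}. If $\gamma<\gamma_c$, ``the algorithm'' means~\eqref{eq:alg} with the $\Pi$ and $L'$ of that lemma. For a small $\epsilon>0$, let $T$ be the least multiple of $L$ that exceeds $2\ln(1/\epsilon)$. For a function $F$ of the range, write $\Delta F=F''+F'/r$.

\begin{definition}
The pair $(h,F)$ is \emph{$\epsilon$-flat} on a set $I$ if, at all $r$ within distance $T+L$ of $I$,
\[r\ge1/\epsilon,\quad|h'|\le\epsilon,\quad|h''|\le\epsilon^2,\]
and $|F^{(j)}|\le\epsilon^j$ for $j=1,2,3$.
\end{definition}

The first lemma conditions on the complete state at a time $T$ units in the past. This delay is long enough for the heading to be forgotten, and short enough for the likelihood of the measurements to be nearly linear in the signal.

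\begin{lemma}\label{lem:window}
Consider any controller and any $s\ge0$. Suppose that $\epsilon$ is small and that $(h,F)$ is $\epsilon$-flat at $r(s)$. Then
\begin{multline}\label{eq:window}
\E\big[F(r(s+T+L))-F(r(s+T))\,\big|\,\Fc_s\big]\\
=\frac12\E_\Qb\!\int_T^{T+L}\!\!(\Delta F\,c+h'F'n)\cdot u\,dt+O(\epsilon^3T^3).
\end{multline}
Here $\Delta F$, $h'$, and $F'$ are evaluated at $r(s)$. Under $\Qb$, $(u,c,n)$ is the reduced system for the policy obtained from the controller by freezing the past up to $s$ and substituting
\begin{equation}\label{eq:nu}
y(s+t)=y(s)+\nu(t)+\big(\kappa_1h(r(s))\,t,\,0\big).
\end{equation}
The constant in the error depends only on $\kappa_1$, $\kappa_2$, and $L$.
\end{lemma}
\begin{pf}
Condition on $\Fc_s$, shift $s$ to $0$, and rotate the plane so that $p(0)$ is real and positive. Put $G_t=\exp(i\psi(0)+i\sqrt2B_t)$, $v_t=\dot p(t)=G_tu_t$, and $z_t=p(t)-p(0)$. Only $t\le T+L\le2T$ is considered, so $|z_t|\le2T$. As functions of $p$, the derivatives of order $j$ of $h(|p|)$ for $j\le2$, and of $F(|p|)$ for $j\le3$, are $O(\epsilon^j)$.

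\emph{Step 1: expansion of the likelihood.} Let $\Qb$ be the measure under which $B$ and the process $\nu$ of~\eqref{eq:nu} are independent standard Brownian motions. By Girsanov's theorem, the density $\Lambda_t$ of $\Pb$ with respect to $\Qb$ satisfies $d\Lambda=\Lambda(H_1d\nu_1+H_2d\nu_2)$ and $\Lambda_0=1$, where
\begin{align*}
H_1&=\kappa_1\big(h(r(t))-h(r(0))\big)=\kappa_1h'\re z_t+O(\epsilon^2T^2),\\
H_2&=\kappa_2\tfrac{d}{dt}h(r(t))=\kappa_2h'\re v_t+O(\epsilon^2T).
\end{align*}
Both are $O(\epsilon T)$. Hence $\E_\Qb\Lambda_t^2\le\exp(C\epsilon^2T^3)$, and $\Lambda_t-1=O(\epsilon T^{3/2})$ in the mean square norm of $\Qb$. Applying the It\^o isometry to $\int(\Lambda-1)H_j\,d\nu_j$ gives, in the same norm,
\begin{gather*}
\Lambda_t=1+h'M_t+O(\epsilon^2T^3),\\
M_t=\int_0^t\big(\kappa_1\re z\,d\nu_1+\kappa_2\re v\,d\nu_2\big).
\end{gather*}
Now expand $\frac{d}{dt}F(|p|)$ about $p(0)$ and multiply by $\Lambda_t$. Up to $O(\epsilon^3T^3)$, the expectation of this derivative under $\Pb$ equals
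\begin{multline}\label{eq:expand}
\E_\Qb\Big[F'\re v_t+h'F'M_t\re v_t\\
+F''\re z_t\re v_t+\frac{F'}{r(0)}\im z_t\im v_t\Big].
\end{multline}

\emph{Step 2: averaging over the heading drift.} Let $\E^B$ be the expectation under $\Qb$ given the whole path $\nu$. It leaves $u$, $c$, and $n$ fixed, because the controller does not see $B$. For $t'\le t$,
\begin{gather*}
|\E^BG_t|=e^{-t},\qquad\E^B[\bar G_tG_{t'}]=e^{t'-t},\\
|\E^B[G_tG_{t'}]|=e^{-t-3t'}.
\end{gather*}
It follows that
\begin{align*}
\E^B[\bar G_t\re v_{t'}]&=\tfrac12e^{t'-t}u_{t'}+O(e^{-t}),\\
\E^B[\bar G_t\re z_{t'}]&=\tfrac12e^{t'-t}c_{t'}+O(Te^{-t}).
\end{align*}
Under $\Qb$, $\nu$ remains a Brownian motion when the whole path $B$ is added to the initial $\sigma$-field. The factor $\bar G_t$ can therefore be moved inside $M_t$, and the stochastic Fubini theorem applies to the bounded integrands. It gives, in the mean square norm,
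\[\E^B[\bar G_tM_t]=\tfrac12n_t+O(T^{3/2}e^{-t}).\]
Since $\re v_t=\bar G_t\cdot u_t$, the averages of $M_t\re v_t$ and $\re z_t\re v_t$ are $\frac12n_t\cdot u_t$ and $\frac12c_t\cdot u_t$, up to $O(T^{3/2}e^{-t})$. The product $\im z_t\im v_t$ differs from $\re z_t\re v_t$ by $\re(z_tv_t)$, whose average is $O(Te^{-t})$. The average of $F'\re v_t$ is $O(\epsilon e^{-t})$.

For $t\ge T$ one has $e^{-t}\le\epsilon^2$. Substituting into~\eqref{eq:expand} and integrating over $[T,T+L]$ proves~\eqref{eq:window}.
\end{pf}

Let $I$ be a compact interval and $S$ a stopping time. All statements about $S$ are made on the event that $S$ is finite and $r(S)$ is in the indicated set. If $r(S)\in I$, let $\tau_I$ be the time after $S$ that $r$ takes to reach an endpoint of $I$. Put
\begin{align*}
D_t&=\E\big[F(r(S+\tau_I\wedge t))-F(r(S))\,\big|\,\Fc_S\big],\\
U_t&=\E[\tau_I\wedge t\,|\,\Fc_S].
\end{align*}

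\begin{lemma}\label{lem:sum}
For each $\beta>0$ there are $\delta,C>0$ such that the following holds for all small $\epsilon$, whenever $(h,F)$ is $\epsilon$-flat on $I$ and $r(S)\in I$.
\begin{itemize}
\item[(i)] Every controller satisfies $|D_t|\le C(\epsilon^2t+\epsilon T)$.
\item[(ii)] Let $\gamma>\gamma_c$. If $F'\ge0$ and $\Delta F\ge\max(\gamma h'F',\beta\epsilon^2)$ on $I$, every controller satisfies $D_t\ge\delta\epsilon^2U_t-C\epsilon T$.
\item[(iii)] Let $\gamma<\gamma_c$. If $\Delta F\le\gamma h'F'$ and $h'F'\ge\beta\epsilon^2$ on $I$, the algorithm satisfies $D_t\le-\delta\epsilon^2U_t+C\epsilon T$.
\end{itemize}
In (ii) and (iii), $U_\infty$ is finite and the bounds also hold for $t=\infty$.
\end{lemma}
\begin{pf}
The right side of~\eqref{eq:window} is always $O(\epsilon^2)$. Write
\[\Delta F\,c+h'F'n=h'F'(\gamma c+n)+(\Delta F-\gamma h'F')\,c\]
and apply Lemma~\ref{lem:block}. In case (ii), the main term of~\eqref{eq:window} is at least $\Delta F/(2\gamma)\ge\beta\epsilon^2/(2\gamma)$. In case (iii), let $s$ be a multiple of $L$ and let $\epsilon$ be so small that $T\ge L'$. The linear term in~\eqref{eq:nu} cancels in~\eqref{eq:alg}, so Lemma~\ref{lem:block}(ii) applies. The main term is then at most $-h'F'/2\le-\beta\epsilon^2/2$. In both cases the error is $o(\epsilon^2)$.

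Sum the increments in~\eqref{eq:window} over the multiples $s$ of $L$ that lie in $[S,S+\tau_I\wedge t)$. The event that a given $s$ is included belongs to $\Fc_s$, and on it $r(s)\in I$. The number of terms differs from $(\tau_I\wedge t)/L$ by at most one. Since $|\dot r|\le1$ and $|F'|\le\epsilon$, the sum telescopes to $F(r(S+\tau_I\wedge t))-F(r(S))+O(\epsilon T)$. Taking conditional expectations gives (i)--(iii). The last statement follows on letting $t\to\infty$, because $F$ is bounded on $I$.
\end{pf}

\begin{lemma}\label{lem:local}
For each $R>0$ there are $t_0,p_0>0$ with the following property. For every controller and every stopping time $S$ with $r(S)\le R$, each of these events has conditional probability at least $p_0$: a lap is flown within $[S,S+t_0]$, and $r$ exceeds $2R$ within $[S,S+t_0]$. Moreover, from each initial state with $(1+\eta)r_d<r(0)\le R$, the probability of reaching $2R$ before $\tin$ has a positive lower bound that is independent of the controller.
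\end{lemma}
\begin{pf}
Let $\mathbb W$ be the law of $\sqrt2B$ on $[0,t_0]$. The Girsanov density that removes the drift $\omega$ from $\psi$ has second moment at most $e^{\wb^2t_0/2}$. By the Cauchy--Schwarz inequality, every Borel set $\mathcal E$ of paths satisfies
\[\Pb\big(\psi(S+\cdot)-\psi(S)\in\mathcal E\,\big|\,\Fc_S\big)\ge e^{-\wb^2t_0/2}\,\mathbb W(\mathcal E)^2 .\]
A continuous heading path may turn arbitrarily quickly. For a large enough $t_0$, each of the three tasks can therefore be performed, with strict inequalities, from each of the stated initial states. (For a lap, let the angle decrease by more than $2\pi$.) Strict performance is an open condition on the initial state and the heading path. Since $\mathbb W$ has full support, its $\mathbb W$-probability is positive. By Fatou's lemma, this probability is lower semicontinuous in the initial state. For the first two tasks it thus has a positive minimum over the compact set $\{r\le R\}$.
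\end{pf}

The strong law for martingales will be used in the following form~\cite{HH80}. If martingale differences have uniformly bounded moments of some order greater than one, their averages tend to zero almost surely.

\begin{pf}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: one doubling or halving of the range.} In the units~\eqref{eq:units}, $h'(r)=Ar^{-\alpha}$ for large $r$, where $A>0$, and $A=1$ if $\alpha=1$. Let $\alpha'=\min(\alpha,1)$ and $\mu>0$. For large $R$, take
\[I=[R/2,2R],\quad F(r)=R^{1-\alpha'}(r/R)^\mu,\quad\epsilon=C_1R^{-\alpha'}.\]
If the constant $C_1$ is large enough, $(h,F)$ is $\epsilon$-flat on $I$. Moreover,
\[\Delta F=\mu F'/r=(\mu r^{\alpha-1}/A)\,h'F' .\]
If $\mu<2q_c$, Lemma~\ref{lem:sum}(iii) applies for large $R$, with $\gamma=\mu$ when $\alpha=1$ and $\gamma=\gamma_c/2$ when $\alpha<1$. If $\mu>2q_c$, Lemma~\ref{lem:sum}(ii) applies for large $R$, with $\gamma=\mu$ when $\alpha=1$ and $\gamma=2\gamma_c$ when $\alpha>1$. In either case, whenever $r(S)\in I$,
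\begin{equation}\label{eq:meanexit}
\E[\tau_I\,|\,\Fc_S]\le CR^{1+\alpha'}\le C_2R^2 .
\end{equation}
A passage from $r(S)=R$ to an endpoint of $I$ will be called a \emph{stage}. Let $P_\uparrow$ be the conditional probability that it ends at $2R$. The expression $P_\uparrow2^\mu+(1-P_\uparrow)2^{-\mu}$ increases with $P_\uparrow$ and equals $1$ at $P_\uparrow=1/(1+2^\mu)$. Since $\epsilon T=o(R^{1-\alpha'})$, Lemma~\ref{lem:sum} gives, as $R\to\infty$,
\begin{align}
P_\uparrow&\le(1+2^\mu)^{-1}+o(1)&&\text{if }\mu<2q_c,\label{eq:pup}\\
P_\uparrow&\ge(1+2^\mu)^{-1}-o(1)&&\text{if }\mu>2q_c.\label{eq:plow}
\end{align}
The first bound is for the algorithm. The second holds uniformly over all controllers.

\emph{Step 2: proof of (a).} Choose $\mu\in(2q,2q_c)$. By~\eqref{eq:pup}, there are $R_*$ and $\theta<1$ such that a stage starting at $R>R_*$ multiplies $r^{2q}$ by at most $\theta$ in conditional expectation. Applying~\eqref{eq:meanexit} and Markov's inequality repeatedly gives $\Pb(\tau_I>2jC_2R^2\,|\,\Fc_S)\le2^{-j}$. Hence $\E[\tau_I^q\,|\,\Fc_S]\le CR^{2q}$.

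Starting at a stopping time with range $R>R_*$, run consecutive stages until one ends in $\{r\le R_*\}$. Let $X_k$, $k\ge0$, be their durations, with $X_k=0$ if stage $k$ does not occur. The conditional $q$th moment of $X_k$ is at most $C\theta^kR^{2q}$. Sum these bounds, using Minkowski's inequality if $q\ge1$ and the subadditivity of $x^q$ if $q<1$. The time needed to reach $\{r\le R_*\}$ thus has conditional $q$th moment at most $CR^{2q}$.

From $\{r\le R_*\}$, let an attempt consist of waiting for the time $t_0$ of Lemma~\ref{lem:local} and then returning to $\{r\le R_*\}$. Each attempt has a bounded conditional $q$th moment and contains a lap with conditional probability at least $p_0$. The same summation, with $1-p_0$ in place of $\theta$, proves the bound on $\E\,\tlap^{\,q}$.

This argument can be started at any stopping time, and each lap ends with $r\le2r_d$. The times between successive laps therefore have bounded conditional $q$th moments. If $q>1$, the strong law shows that their averages are almost surely bounded. This gives $\liminf N(t)/t>0$. For $\alpha<1$ the choice $\gamma=\gamma_c/2$ does not depend on $q$.

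\emph{Step 3: proof of (b).} Here $\alpha\ge1$. Apply Lemma~\ref{lem:sum}(i) to $F=(r/R-1)^2$. A stage starting at $R$ satisfies
\[\tfrac14\Pb(\tau_I\le t\,|\,\Fc_S)\le C\big(t/R^2+(\ln R)/R\big).\]
For some $\delta_1>0$ and all large $R$, the stage thus lasts longer than $\delta_1R^2$ with conditional probability at least $\frac12$.

Choose $\mu\in(2q_c,2q)$. By~\eqref{eq:plow}, $P_\uparrow\ge1/(1+2^{2q})$ for all large $R$. Take $R_*>\max(r(0),2r_d)$ so that both statements hold for $R\ge R_*$. Start at a stopping time $S$ with $r(S)=2R_*$, and run consecutive stages until the range is $R_*$ or $2^jR_*$, where $j\ge2$. The values of $r^{2q}$ at the ends of the stages form a bounded submartingale. It converges, so the sequence of stages terminates. By optional stopping, it terminates at $2^jR_*$ with conditional probability at least $(2^{2q}-1)2^{-2qj}$. The next stage then lasts longer than $\delta_14^jR_*^2$ with conditional probability at least $\frac12$. Consequently, the time $X$ needed to return from $2R_*$ to $R_*$ satisfies
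\begin{equation}\label{eq:tail}
\Pb(X>t\,|\,\Fc_S)\ge\delta_2t^{-q},\qquad t\ge1,
\end{equation}
where $\delta_2>0$ does not depend on the controller. The last statement of Lemma~\ref{lem:local} now gives (b).

\emph{Step 4: proof of (c).} Use Step 3 with $q\in(q_c,1)$ and $R_*>\bar r$. Divide time into alternating inner phases, which end when $r=2R_*$, and outer phases, which end when $r=R_*$. Let their durations be $Y_k$ and $X_k$. The UAV is in $\{r\le\bar r\}$ only during inner phases. By Lemma~\ref{lem:local}, the $Y_k$ have uniformly geometric conditional tails. If some $X_k$ is infinite, the claim is immediate.

On the event that all $X_k$ are finite, apply the strong law to the conditionally centered versions of $Y_k$ and $X_k\wedge x$, where $x\ge1$ is an integer. (Phases that never start contribute zero differences.) Together with~\eqref{eq:tail}, it gives, almost surely on this event,
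\[\limsup_{j\to\infty}\frac1j\sum_{k\le j}Y_k\le C,\quad\liminf_{j\to\infty}\frac1j\sum_{k\le j}X_k\ge\delta_2x^{1-q}.\]
Since $x$ is arbitrary, $\sum_{k\le j}Y_k/\sum_{k<j}X_k\to0$. This ratio bounds the fraction in (c) throughout the $j$th pair of phases.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:profile}]
In the original units, put $\Phi_\gamma(r)=\int_{r_1}^re^{\gamma h(z)}z^{-1}dz$. Then $\Delta\Phi_\gamma=\gamma h'\Phi_\gamma'>0$. Passing to the units~\eqref{eq:units} multiplies all ranges by $R=\sigma_0^2/(2V)$, which tends to infinity, and it leaves $\gamma_c$ fixed. With the rescaled $h$, the function $F(r)=\Phi_\gamma(r/R)$ is $\epsilon$-flat on $[Rr_1,Rr_2]$ for $\epsilon=C/R$. It satisfies $\Delta F=\gamma h'F'$, and this quantity is bounded below by a positive multiple of $\epsilon^2$.

Let $P$ be the probability of reaching $r_1$ first, and take $S=0$ in Lemma~\ref{lem:sum}. In the cases (ii) and (iii) of that lemma,
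\[D_\infty=(1-P)\,\Phi_\gamma(r_2)-\Phi_\gamma(r_0).\]
If $\gamma>\gamma_c$, then $P\le1-\Phi_\gamma(r_0)/\Phi_\gamma(r_2)+o(1)$ uniformly over all controllers. If $\gamma<\gamma_c$, the algorithm gives $P\ge1-\Phi_\gamma(r_0)/\Phi_\gamma(r_2)-o(1)$. Letting $\gamma\to\gamma_c$ from each side proves~\eqref{eq:ruin}.
\end{pf}

\begin{myremark}\label{rem:switch}
The role of~\eqref{eq:alg} is to bring the UAV back. Near the target the proof uses only Lemma~\ref{lem:local}, so the lap rate it guarantees may be very small. In Theorem~\ref{th:main}(a), however, one may fix any level $\bar y$ and run an orbit-keeping law, such as a filtered and saturated law from~\cite{Cao13}, in every block with $\hat y_j\le\bar y$. Indeed, $h(r)\to\infty$ when $\alpha\le1$, so the $\Qb$-probability of such a switch tends to zero as $r(s)\to\infty$. Since $|\mathcal I^0|\le KL$, Lemma~\ref{lem:block}(ii) then holds at large ranges with $-1$ in place of $-2$. This is all that the proof of Lemma~\ref{lem:sum} uses.
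\end{myremark}

\section{An Explicit Algorithm and Its Optimality}\label{sec:explicit}

It remains to show that the bound $\gamma^\star$ cannot be lowered. The proof of Theorem~\ref{th:bounds} suggests keeping $c+\lambda n$ as small as the turn rate allows. The UAV should therefore loiter on a tight circle and move the center of that circle so that the slow part of $c$ follows $-\lambda n$. Moving the center of a circular path by modulating its curvature is a known mechanism in chemotaxis~\cite{FJ07}. The policy is
\begin{equation}\label{eq:policy}
\begin{aligned}
\omega&=\omega_0+k(\omega_0c+m)\cdot u,\\
dm&=-m\,dt+\lambda\phi(|m|^2)\,dZ,\qquad m(0)=0,\\
dZ&=\omega_0(\kappa_1c\,d\nu_1+\kappa_2u\,d\nu_2).
\end{aligned}
\end{equation}
Here $\omega_0$, $k$, and $\lambda$ are positive constants, and $\phi:[0,\infty)\to[0,1]$ is smooth with compact support. The state $m$ is a bounded substitute for $\lambda\omega_0n$.

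\begin{theorem}\label{th:limit}
Fix $a>0$, $b\ge0$, and $0<\gamma<\gamma^\star$. For all sufficiently large $\wb/\sigma_0^2$, the parameters of~\eqref{eq:policy} can be chosen so that $|\omega|\le\wb$ and $\limsup_{L\to\infty}J_\gamma<0$. Consequently, $\gamma_c\to\gamma^\star$ as $\wb/\sigma_0^2\to\infty$ with $a$ and $b$ fixed.
\end{theorem}
\begin{pf}
\emph{Step 1: choice of $\lambda$ and $\phi$.} For $0<\lambda<1/a$, let
\[x_0=\frac{\lambda^2(a^2+b^2)}{1-\lambda^2a^2},\quad\text{so}\quad\frac{2x_0}{\lambda(1+x_0)}=\frac{2\lambda(a^2+b^2)}{1+\lambda^2b^2}.\]
The last expression tends to $\gamma^\star$ as $\lambda\uparrow1/\max(a,b)$. Fix $\lambda$ for which it exceeds $\gamma$. Then
\[\ell(x)=\gamma(1+x)-2x/\lambda\]
is decreasing and $\ell(x_0)<0$. Fix $\delta>0$ so small that $\ell(x_1)<0$, where $x_1=x_0-2\delta x_0/(1-\lambda^2a^2)$.

Choose a smooth, compactly supported $f:[0,\infty)\to[0,1]$ with $f=1$ on $[0,x_0]$ and $|xf'(x)|\le\delta$. A slowly decreasing function of $\ln x$ has these properties. Choose $\phi$ equal to $1$ on the support of $f$, and choose $m_0$ so that $\phi=0$ on $[m_0^2,\infty)$. Then $|m|\le m_0$ at all times.

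\emph{Step 2: the turn rate.} Put $\tilde c=\omega_0c$, $\tilde n=\omega_0n$, $\xi=\tilde c+iu$, and $w=\xi+m$. Then $\omega=\omega_0+k\,w\cdot u$ and
\begin{equation}\label{eq:xi}
\dot\xi=-k(w\cdot u)u-\xi+iu .
\end{equation}
Completing the square gives
\[\tfrac12\tfrac{d}{dt}|\xi|^2\le km_0^2/4-|\xi|^2+|\xi| .\]
Since $|\xi(0)|=1$, it follows that $|\xi|\le1+m_0\sqrt k/2$. Hence
\[|\omega-\omega_0|\le K_1:=k\big(1+m_0+m_0\sqrt k/2\big),\]
and $K_1$ does not depend on $\omega_0$. Take $\omega_0=\wb-K_1$. The closed loop has locally Lipschitz coefficients and does not explode, so~\eqref{eq:policy} defines a policy with $|\omega|\le\wb$.

In the rest of the proof, $o(1)$ and $O(1)$ refer to upper limits taken in the order $L\to\infty$, then $\wb\to\infty$, then $k\to\infty$. The total quadratic variation rate of $Z$ is $2\Sigma$, where
\[\Sigma=a^2|\tilde c|^2+b^2\omega_0^2/\wb^2 .\]

\emph{Step 3: fast oscillations.} Let $Y$ be a complex It\^o process with drift $Y'$ and a square integrable martingale part. Suppose that $\E(|Y|+|Y'|)$ is bounded by a constant that may depend on $k$, but not on $t$ or $\wb$. The drift of $Yu^j$ is $(Y'+ij\omega Y)u^j$. Its balance and $|\omega-\omega_0|\le K_1$ give
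\begin{equation}\label{eq:osc}
\limsup_{L\to\infty}|\av{Yu^j}|\le C(k)/\omega_0,\qquad j=1,2 .
\end{equation}
By Step 2, this applies to the complex conjugates of $w^2$, $m$, $f(|m|^2)m$, and $\tilde n$.

\emph{Step 4: tracking.} By~\eqref{eq:policy} and~\eqref{eq:xi}, the drift of $|w|^2$ is
\[-2k(w\cdot u)^2-2|w|^2+2w\cdot iu+2\lambda^2\phi^2\Sigma .\]
Here $2(w\cdot u)^2=|w|^2+\re(\bar w^2u^2)$. Moreover,
\begin{equation}\label{eq:cdec}
\tilde c=w-m-iu,
\end{equation}
so $\Sigma\le C(1+|w|^2)$ with $C$ independent of $k$ and $\wb$. The balance of $|w|^2$ and~\eqref{eq:osc} give $k\av{|w|^2}\le C(1+\av{|w|^2})+o(1)$. Hence
\[\av{|w|^2}=o(1),\qquad\av{|\tilde n|^2}\doteq\av{\Sigma}=O(1).\]
Write $X=|m|^2$. It now follows from~\eqref{eq:osc}, \eqref{eq:cdec}, and the Cauchy--Schwarz inequality that
\begin{equation}\label{eq:repl}
\begin{aligned}
\av{|\tilde c|^2}&=1+\av X+o(1),\\
\av{f(X)|\tilde c|^2}&=\av{f(X)(1+X)}+o(1),\\
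\av{\tilde n\cdot\tilde c}&=-\av{\tilde n\cdot m}+o(1).
\end{aligned}
\end{equation}

\emph{Step 5: the cost.} Since $d\tilde n=-\tilde n\,dt+dZ$ and $0\le\phi\le1$, the balances of $\tilde n\cdot m$ and $X$ give
\[\av{\tilde n\cdot m}\doteq\lambda\av{\phi\Sigma}\ge\lambda\av{\phi^2\Sigma}\doteq\av X/\lambda .\]
Together with~\eqref{eq:bal} and~\eqref{eq:repl}, this yields
\begin{equation}\label{eq:cost}
\omega_0^2J_\gamma\doteq\gamma\av{|\tilde c|^2}+2\av{\tilde n\cdot\tilde c}\le\ell(\av X)+o(1).
\end{equation}

\emph{Step 6: the cutoff loses little.} The process $X$ has drift $2(\lambda^2\phi^2\Sigma-X)$ and quadratic variation rate at most $8\lambda^2X\Sigma$. Recall that $\phi=1$ on the support of $f$ and that $|xf'(x)|\le\delta$. The balance of $\int_0^Xf$ therefore gives
\[\av{f(X)(\lambda^2\Sigma-X)}\le2\delta\lambda^2\av\Sigma+o(1).\]
By~\eqref{eq:repl}, the left side equals
\[(1-\lambda^2a^2)\av{f(X)(x_0-X)}+o(1).\]
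Also, $f(x)(x_0-x)\ge x_0-x$ for all $x\ge0$. Thus
\begin{multline*}
(1-\lambda^2a^2)(x_0-\av X)\\
\le2\delta\lambda^2\big(a^2(1+\av X)+b^2\big)+o(1).
\end{multline*}
If $\av X\le x_0$, the right side is at most $2\delta x_0+o(1)$. In all cases, therefore, $\av X\ge x_1-o(1)$.

By~\eqref{eq:cost}, $\omega_0^2J_\gamma\le\ell(x_1)+o(1)$, and $\ell(x_1)<0$. For one sufficiently large $k$ and all sufficiently large $\wb$, this gives $\limsup_LJ_\gamma<0$ and hence $\gamma_c\ge\gamma$. Theorem~\ref{th:bounds} supplies the matching upper bound.
\end{pf}

Combining the theorems gives the threshold announced in the Introduction.

\begin{corollary}\label{cor:threshold}
Consider~\eqref{eq:dyn} and~\eqref{eq:obs} with $\rho(r)=r$ for all large $r$. Fix $V$, $r_d$, $\eta$, the noise amplitudes, and $q>0$. Call $q$ \emph{attainable} if there are a finite $\wb$ and a controller with $\E\,\tlap^{\,q}<\infty$ from every initial state.
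\begin{itemize}
\item[(a)] With range alone, $q$ is attainable if and only if $q\,\sigma_0\sigma_1<1$. If $\sigma_0\sigma_1<1$, a positive lap rate can be achieved for all large $\wb$. If $\sigma_0\sigma_1\ge1$, the conclusion of Theorem~\ref{th:main}(c) holds for every finite $\wb$.
\item[(b)] If $\sigma_2<\infty$, every $q$ is attainable.
\end{itemize}
\end{corollary}
\begin{pf}
(a) Here $b=0$. By Theorems~\ref{th:bounds} and~\ref{th:limit}, $q_c<1/(\sigma_0\sigma_1)$ for every finite $\wb$, and $q_c\to1/(\sigma_0\sigma_1)$ as $\wb\to\infty$. All claims follow from Theorem~\ref{th:main}.

(b) A controller may replace $y_2$ by $\theta y_2+\sqrt{1-\theta^2}\,W_3$, where $0<\theta\le1$ and $W_3$ is an independent Brownian motion. This multiplies $\kappa_2$ by $\theta$. For large $\wb$, it can therefore set $b=2q+1$, which gives $\gamma^\star>2q$. Theorems~\ref{th:limit} and~\ref{th:main}(a) then apply to the degraded measurements.
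\end{pf}

\begin{myremark}
Without noise, a range rate sensor can be replaced by an estimator~\cite{Cao15,Dong20}. Corollary~\ref{cor:threshold} shows that this fails for noise proportional to the range. If $\sigma_0\sigma_1\ge1$, no processing of the range gives a finite mean lap time from every initial state, at any finite turn rate. A range rate sensor with any finite $\sigma_2$ restores it, provided that the UAV can turn fast enough.
\end{myremark}

\section{Conclusion and Future Work}\label{sec:conclusion}

For a UAV with Brownian heading drift, flying in still air around a static target, one constant $\gamma_c$ describes the best use that any controller can make of weak range and range rate signals. It gives the critical moment order of the lap time when the noise is proportional to the range. It also gives the optimal probability of reaching the orbit before an outer range, for a general noise profile, in the limit of a short persistence length. The constant is strictly less than the explicit value~\eqref{eq:gstar} and tends to it in the limit of fast turning.

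Several questions remain open. At a finite turn rate, $\gamma_c$ is characterized by Definition~\ref{de:gc} but is not given in closed form, and the borderline moment $q=q_c$ is not decided. The estimates concern ranges much larger than the persistence length $2V/\sigma_0^2$, and shorter ranges require a different analysis. Wind, moving targets, and teams of UAVs that share their measurements are not treated here.

\end{document}
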